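# A polylogarithmic competitive ratio for online graph embedding in any network, with augmented capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

In online graph embedding, $n$ guests occupy distinct nodes of an $m$-node network whose distances lie in $[1,\Delta]$. Each request names two guests and costs their distance, and moving a guest costs the distance traveled. For every network we give a randomized online algorithm whose competitive ratio is polylogarithmic in $nm\Delta$, provided that it may put $O(\log^2(nm\Delta))$ guests on a node. The result extends to arbitrary capacities and to location costs, up to a small additive term per request.

For balanced repartitioning, where the nodes are equidistant and have a common capacity $k$, we show that capacity $(1+\varepsilon)k$ suffices for a ratio polylogarithmic in $n$. This holds for every fixed $\varepsilon>0$ and any number of nodes, with no additive term per request. The best published ratio at this capacity is $O(n\log n)$, even for bisection. Both results assume an oblivious adversary, and neither algorithm runs in polynomial time.

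## 1 Introduction

Let $V$ be a set of $n$ *guests*. Consider a network of $m$ *nodes*, with a metric $\rho$ whose nonzero distances lie in $[1,\Delta]$. Node $i$ has an integer capacity $k_i\ge1$, and $\sum_i k_i\ge n$. A *placement* $f$ maps guests to nodes, and is *feasible* if every node $i$ receives at most $k_i$ guests. Moving a guest costs the distance that it travels.

A sequence of $T$ requests arrives online. A *pair request* names two guests $u\ne v$ and costs $\rho(f(u),f(v))$. A *location request* names a guest $u$ and a nonnegative function $c$ on the nodes, and costs $c(f(u))$. On seeing a request, the algorithm may move guests, and then it pays. Let OPT be the least cost of serving the sequence offline with feasible placements.

An algorithm has *augmentation* $\alpha$ if it never puts more than $\alpha k_i$ guests on node $i$. It is *$C$-competitive* if, on every sequence fixed in advance, its expected cost is at most $C\cdot\mathrm{OPT}$ plus a term independent of the sequence.

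Two special cases have only pair requests. In *online graph embedding* all capacities are 1. In *balanced repartitioning* all distances are 1 and all capacities equal $k=n/m$. Balanced repartitioning with $m=2$ is *online bisection*.

### 1.1 Previous work

Feige and Krauthgamer [FK00] approximated the minimum bisection within a polylogarithmic ratio, and Räcke [Räc08] improved the ratio to $O(\log n)$. The method of [FK00] attaches labels to a decomposition tree. Once the labels along a root-to-leaf path are known, the quadratic cost can be replaced by charges to single vertices. We ask how far such a linearization can be carried when the edges arrive online and the two sides are replaced by an arbitrary network.

Balanced repartitioning is due to Avin, Bienkowski, Loukas, Pacut and Schmid [ABL+20]. They give an $O(k\log k)$-competitive algorithm with augmentation $2+\varepsilon$, and a lower bound of $\Omega(k)$ for deterministic algorithms. With augmentation $1+\varepsilon$, Rajaraman and Wasim [RW22] obtain ratio $O(n\log n)$. For online bisection without augmentation, Bienkowski and Schmid [BS] obtain $O(n^{7/4}\log^{1/4}n)$.

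The published polylogarithmic ratios restrict the requests. Henzinger, Neumann, Räcke and Schmid [HNRS21] assume that one placement serves all requests for free. Räcke, Schmid and Zabrodin [RSZ23], and Basiak, Bienkowski, Even and Tatarczuk [BBET26], assume that all requests are edges of a fixed cycle.

Online graph embedding has been studied for particular networks. On a star the optimal ratios are constants [DMPS26]. On a line there is a randomized lower bound of $\Omega(\log n)$ [OPS+18], and there are algorithms for restricted requests [AvDS19, DPB+24]. We know of no earlier polylogarithmic bound for general networks. The static offline problem with location costs is capacitated metric labeling [AHKM11].

### 1.2 Our results

Our main result places no restriction on the network or on the requests.

**Theorem 1** *For every network, all capacities, and every $M\ge nm\Delta$, there is a randomized online algorithm with augmentation $O(\log^2M)$ whose expected cost on any $T$ pair and location requests is at most*
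$$(\log M)^{O(1)}\cdot(\mathrm{OPT}+n\Delta+T/M).$$
*In particular, online graph embedding in any network has a $(\log(nm\Delta))^{O(1)}$-competitive algorithm with augmentation $O(\log^2(nm\Delta))$.*

The last statement follows because $\mathrm{OPT}\ge T$ in online graph embedding. In general, the term $T/M$ can be dropped whenever $T\le M$ or $\mathrm{OPT}\ge T/M$.

For balanced repartitioning we remove this term altogether, and we make the augmentation arbitrarily close to 1.

**Theorem 2** *For every $\varepsilon\in(0,1]$, balanced repartitioning has a randomized $C_\varepsilon(\log n)^{O(1)}$-competitive algorithm with augmentation $1+\varepsilon$. The constant $C_\varepsilon$ depends only on $\varepsilon$, and not on the number of nodes.*

The exponents are absolute constants, which we do not optimize, and $C_\varepsilon$ grows very quickly as $\varepsilon\to0$. As is customary in competitive analysis, computation is not limited. Our algorithms maintain distributions over all placements.

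Both algorithms bring every requested pair to a common node. If a pair request must be paid for before moving, their cost therefore at most doubles.

Section 3 develops the tool that the two theorems share. Section 4 proves Theorem 1, and Section 5 proves Theorem 2.

### 1.3 Conventions and notation

We use an integer parameter $N\ge\max\{n,16\}$ and put $L=\lceil\log_2N\rceil$. The notation $\tilde O(\cdot)$ hides a factor $L^{O(1)}$. Vector norms are $\ell_1$ norms unless marked otherwise. The set of pseudometrics on $V$ with values in $[0,1]$ is denoted by $\mathcal D$.

For a convex function $F$, let
$$B_F(y,x)=F(y)-F(x)-F'(x;y-x),$$
where $F'$ is the directional derivative. This *divergence* is nonnegative and is additive in $F$.

A pair of times $(t',t)$ in $\{0,\dots,T\}$ is *dyadic* if $t'=a2^j$ and $t=(a+1)2^j$ for integers $a,j\ge0$. When $T\le N$, every time interval is a concatenation of $O(L)$ dyadic pairs.

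## 2 Overview and techniques

The algorithm of Theorem 1 has three stages.

**Stage 1: Decomposition.** The network is replaced by a random tree of nested regions [Bar96]. We maintain a distribution $\mu$ over placements, which minimizes the expected work function [BLS92] plus a convex regularizer. For every region, we cluster the guests that tend to be in that region together.

**Stage 2: Labeling.** A guest receives a label in each region where it has noticeable probability. The label lists the centers of its clusters along the path from the root. It stands for the event that all these centers are in their regions.

**Stage 3: Combining.** Each guest walks down the tree, following $\mu$ conditioned on its current label. Guests that always coincide under $\mu$ take the same walk. Different labels of a region are entered nearly independently, and this keeps the loads small. Conditioning along a path is familiar from offline rounding [BCG09, BLNZ11]. The difficulty here is to keep the outcome stable while $\mu$ changes.

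### Stable clusterings

One request may perturb all pairwise distances by tiny amounts. Convexity bounds the sum of the *squares* of these perturbations, whereas a standard random clustering pays for their *sum*. We cannot simply ignore small changes, because guests at distance zero must share a cluster.

To resolve this, we represent each guest by a vector, which is a sum of local averages of certain coefficients at all distance scales. The regularizer is designed so that a change in the metric can be cancelled by a small change in the coefficients, up to an error bounded by the divergence. The times are arranged in a tree of logarithmic depth, so that few corrections accumulate.

Regularization and smoothed work functions are used for other online problems in [BCLL19, Sel20]. Our exponential kernels resemble the demands of [HRG22], and our telescoping of local averages resembles $\ell_1$-oblivious routing [ZGY+22].

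### Nearly exact balance

Clusters of small radius need not fit into $m$ nodes of capacity $(1+\varepsilon)k$. For example, $m+1$ clusters of size $0.6k$ do not fit, although $\mu$ may split each of them with probability only about $1/m$. We therefore refine every cluster at its own random radius. With high probability, the refined clusters can take over the role of those that a typical placement splits.

Clusters are classified by rounded sizes as in [FF15], and repacked as in [SSS09, HNRS21]. The dependence on $T$ is removed by a halving argument, in the spirit of the amortization against the smaller side in [FK00].

## 3 Finding a stable clustering

This section proves the following theorem.

**Theorem 3** *There is a smooth convex function $R$ on $\mathcal D$ with the following two properties.*

*(i) If $|d(u,v)-d'(u,v)|\le b_u+b_v$ for all $u,v$, then $|R(d)-R(d')|\le\sum_ub_u$.*

*(ii) For every radius $r\in[1/N,1]$ there is a randomized online procedure that, given any fixed sequence $d_0,\dots,d_T\in\mathcal D$ with $T\le N$, outputs maps $c_t:V\to V$ such that:*

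- *$d_t(u,c_t(u))\le r$, and $d_t(u,v)=0$ implies $c_t(u)=c_t(v)$;*
- *$\mathbb E|c_t^{-1}(w)|=1$ for all $w$ and $t$;*
- *the expected number of pairs $(t,u)$ with $c_t(u)\ne c_{t-1}(u)$ is at most*
$$\tilde O(1/r)\cdot\Big(\frac1N+\sum_{(t',t)\text{ dyadic}}B_R(d_t,d_{t'})\Big).$$

We call $c_t(u)$ the *center* of $u$. Section 3.1 shows how to produce sequences of small divergence, and Sections 3.2–3.4 prove the theorem.

### 3.1 A regularized work function

Let $\mathcal S$ be a finite set with a metric $\mathrm{dist}$. A *task* is a function $\tau:\mathcal S\to[0,\infty]$ that is finite somewhere. A *regularizer* is a convex function $Q$ of a distribution on $\mathcal S$, such that transferring mass $\vartheta$ from $f$ to $g$ changes $Q$ by at most $\vartheta\,\mathrm{dist}(f,g)/2$.

Given tasks $\tau_1,\dots,\tau_T$ with $T\le N$, put $w_0=0$ and
$$w_t(f)=\min_g\{w_{t-1}(g)+\tau_t(g)+\mathrm{dist}(g,f)\}.$$
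Thus $W=\min_fw_T(f)$ is the offline optimum with a free starting point.

Given regularizers $Q_0,\dots,Q_T$, let $\mu_t$ minimize $F_t(\mu)=\mathbb E_\mu w_t+Q_t(\mu)$. Put
$$\zeta_t=\max_\mu|Q_t(\mu)-Q_{t-1}(\mu)|,\qquad \Psi=W+\mathrm{diam}(\mathcal S)+2\sum_t\zeta_t.$$

**Lemma 4** *We have $\sum_t\mathbb E_{\mu_t}\tau_t\le\Psi$ and $\sum_{(t',t)\text{ dyadic}}B_{Q_{t'}}(\mu_t,\mu_{t'})\le(L+1)\Psi$.*

**Proof.** Every $w_t$ is 1-Lipschitz, and hence $w_t\ge w_{t-1}$.

Let $f$ be in the support of $\mu_t$. Suppose that the minimum defining $w_t(f)$ is attained at some $g\ne f$. Then $w_t(g)\le w_t(f)-\mathrm{dist}(f,g)$, and transferring mass from $f$ to $g$ decreases $F_t$, a contradiction. So $w_t(f)=w_{t-1}(f)+\tau_t(f)$.

Put $\Phi_t=F_t(\mu_t)+\sum_{j\le t}\zeta_j$. For $t'<t$, the minimality of $\mu_{t'}$ gives $F_{t'}(\mu_t)-F_{t'}(\mu_{t'})\ge B_{Q_{t'}}(\mu_t,\mu_{t'})$. Therefore
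$$\Phi_t-\Phi_{t'}\ge\mathbb E_{\mu_t}\tau_t+B_{Q_{t'}}(\mu_t,\mu_{t'}).$$
Evaluating $F_T$ at the point mass on a minimizer of $w_T$ gives $\Phi_T-\Phi_0\le\Psi$. Now sum over the dyadic pairs of each length. There are at most $L+1$ lengths. $\square$

### 3.2 The function $R$

The *scales* $p,q$ range over $\{2^{-j}:0\le j\le3L\}$. Introduce a real variable $\alpha^p_u$ for every scale $p$ and guest $u$. Define
$$K^p(u,v)=\exp\frac{\alpha^p_u+\alpha^p_v-d(u,v)}{p},$$
and, for $p\le q$,
$$U^{pq\pm}(u,v,w)=K^p(u,v)\,K^q(u,w)\exp\Big(\pm\frac{d(u,w)-d(v,w)}{Lp}\Big).$$
With $\beta=1/(8(3L+2))$, let
$$R_0(d)=\min_\alpha\Big\{\sum_p\Big(p\sum_{u,v}K^p(u,v)-2\sum_u\alpha^p_u\Big)+\beta\sum_{p\le q}p\sum_{u,v,w,\pm}U^{pq\pm}(u,v,w)\Big\}.\tag{1}$$

The expression in braces is a linear function plus a positive combination of exponentials of linear functions of $(d,\alpha)$. Hence $R_0$ is convex. The diagonal terms $p\exp(2\alpha^p_u/p)-2\alpha^p_u$ make the expression coercive in $\alpha$, with a positive definite Hessian in $\alpha$. The minimizer is therefore unique and depends smoothly on $d$. From now on $\alpha$ is this minimizer.

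**Lemma 5** *For $d\in\mathcal D$, every row sum of the symmetric matrix $K^p$ lies in $[1/2,1]$, and*
$$K^p(u,v)\le e^{-d(u,v)/p},\qquad\sum_vK^p(u,v)\,d(u,v)\le2Lp.$$
*For a suitable constant $C$, the function $R=R_0/(CL)$ satisfies Theorem 3(i).*

**Proof.** Let $Z$ be the sum of row $u$ of $K^p$. The vanishing of the derivative in $\alpha^p_u$ reads $2Z+\beta Z'=2$, where $Z'\ge0$ comes from the terms $U$. So $Z\le1$.

In particular $K^p(u,u)\le1$, so $\alpha\le0$, and this gives the bound on $K^p(u,v)$. By Hölder's inequality,
$$\sum_vK^p(u,v)e^{d(u,v)/(Lp)}\le\sum_vK^p(u,v)^{1-1/L}\le n^{1/L}\le2.$$
This implies the bound on $\sum_vK^p(u,v)d(u,v)$.

Since $|d(u,w)-d(v,w)|\le d(u,v)$, it also implies that summing $U^{pq\pm}$ over any two of its arguments gives at most 2. Hence $Z'\le8(3L+2)$, and $Z\ge1/2$.

Finally, the first derivative of $R_0$ may be computed with $\alpha$ held fixed. Take a direction with $|\dot d(u,v)|\le b_u+b_v$. The terms $K^p$ contribute $O(\sum_ub_u)$ for each $p$, and the terms $U^{pq\pm}$ contribute $O(\beta\sum_ub_u)$ for each pair $p\le q$. The total is $O(L\sum_ub_u)$. $\square$

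Let $\pi^q_u$ be row $u$ of $K^q$, normalized to sum to 1. Then $\pi^q_u(w)\le2K^q(u,w)$, and $\pi^q_u(w)$ is proportional to $\exp((\alpha^q_w-d(u,w))/q)$. In particular, $d(u,v)=0$ implies $\pi^q_u=\pi^q_v$.

Now let the metric move along a segment $(1-\theta)d+\theta d'$ in $\mathcal D$. Dots denote derivatives in $\theta$, with $\alpha$ following the metric. Put
$$g^q(u,w)=\frac{\dot K^q(u,w)}{K^q(u,w)},\qquad\xi(u,v,w)=\dot d(u,w)-\dot d(v,w),$$
$$S^q_u=\sum_w\pi^q_u(w)|g^q(u,w)|,\qquad Y^q_{uv}=\sum_w\pi^q_u(w)|\xi(u,v,w)|.$$

**Lemma 6** *At every point $d$ of the segment,*
$$\sum_qq\sum_u(S^q_u)^2+\sum_{p\le q}\frac1p\sum_{u,v:\ d(u,v)\le5Lp}\pi^p_u(v)(Y^q_{uv})^2\le\tilde O(\ddot R).\tag{2}$$
*Moreover $\|\dot\pi^q_u\|\le2S^q_u$. If $d(u,v)\le q$, then*
$$\|\pi^q_u-\pi^q_v\|\le O\Big(\frac{d(u,v)}q\Big),\qquad\|\dot\pi^q_u-\dot\pi^q_v\|\le O\Big(\frac{d(u,v)S^q_u+Y^q_{uv}}q\Big).\tag{3}$$

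**Proof.** The gradient of (1) in $\alpha$ vanishes. So $\ddot R_0$ is the sum of the exponential terms of (1), each multiplied by the square of its logarithmic derivative. By Jensen's inequality, the terms $K^q$ bound the first sum in (2).

The logarithmic derivatives of $U^{pq+}(u,v,w)$ and $U^{pq-}(u,v,w)$ differ by $2\xi/(Lp)$. One of them thus has absolute value at least $|\xi|/(Lp)$. If $d(u,v)\le5Lp$, both terms are at least $e^{-5}K^p(u,v)K^q(u,w)$. This bounds the second sum.

For the remaining claims, drop the superscript $q$ and write $g=g(u,\cdot)$ and $\xi=\xi(u,v,\cdot)$. The function $g(v,\cdot)$ differs from $g+\xi/q$ by a constant. With pointwise products,
$$\dot\pi_u=\pi_u\cdot(g-\langle\pi_u,g\rangle),\qquad\dot\pi_v=\pi_v\cdot\big(g+\xi/q-\langle\pi_v,g+\xi/q\rangle\big).$$
The first identity gives $\|\dot\pi_u\|\le2S_u$.

By the triangle inequality, $|\ln(\pi_v(w)/\pi_u(w))|\le2d(u,v)/q$. When $d(u,v)\le q$, we thus have $\pi_v(w)=(1+O(d(u,v)/q))\pi_u(w)$ for all $w$. This gives the first bound in (3), and substituting it in the two identities gives the second. $\square$

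### 3.3 Absorbing small changes

Fix a scale $q_0$. An *array* $A$ consists of vectors $A(v)\in\mathbb R^V$ for $v\in V$, and vectors $A^q(v,w)\in\mathbb R^V$ for $v,w\in V$ and scales $q<q_0$. Its norm $\|A\|$ is the maximum of all the ratios $\|A(v)\|/q_0$ and $\|A^q(v,w)\|/q$.

A metric and an array assign to each guest the vector
$$y_{d,A}(u)=\sum_v\pi^{q_0}_u(v)A(v)+\sum_{q<q_0}\sum_{v,w}\pi^q_u(v)\,\pi^{2q}_u(w)\,A^q(v,w).\tag{4}$$
Guests at distance zero receive equal vectors, whatever the array.

**Lemma 7** *Let $d,d'\in\mathcal D$ and $\|A\|\le3/2$. There is an array $A'$ with $\|A'-A\|\le1/(10(L+1))$ and*
$$\sum_u\|y_{d',A'}(u)-y_{d,A}(u)\|\le\tilde O\big(B_R(d',d)+N^{-2}\big).$$

**Proof.** We move along the segment from $d$ to $d'$, and change the array continuously. Its norm will remain at most 2. Within the proof, $d(u,v)$ refers to the current point of the segment.

Let $h(u)$ be the derivative of (4) with the current array held fixed. By Lemma 6,
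$$\|h(u)\|\le O\Big(\sum_{q\le q_0}qS^q_u\Big).\tag{5}$$

Next fix a scale $p$ and two guests $u,v$. For the terms of (4) whose scale is at least $\max\{p,d(u,v)\}$, apply (3) and the product rule. For the other terms, bound the derivatives at $u$ and at $v$ separately. This gives
$$\|h(u)-h(v)\|\le O\Big(\sum_q\min\{q,\,p+d(u,v)\}(S^q_u+S^q_v)+\sum_{q\ge p}Y^q_{uv}\Big).\tag{6}$$

We claim that, for every $\delta>0$,
$$\sum_u(\|h(u)\|-\delta q_0)_++\sum_p\sum_{u,v}\pi^p_u(v)\big(\|h(u)-h(v)\|-\delta p\big)_+\le\tilde O\Big(\frac{\ddot R}\delta+N^{-3}\Big).\tag{7}$$
First set aside the terms $Y^q_{uv}$ of (6) for which $d(u,v)>5Lp$. They satisfy $\pi^p_u(v)\le2N^{-5}$ and $Y^q_{uv}\le2$, so they contribute $\tilde O(N^{-3})$.

For all other terms of (5) and (6), use $(x-a)_+\le x^2/a$, and then Cauchy–Schwarz over the $O(L)$ scales. The terms of (5) and the remaining terms $Y^q_{uv}$ are bounded directly by (2). For the terms $S$ of (6), use
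$$\min\{q,\,p+d(u,v)\}^2/p\le q\,(1+d(u,v)/p).$$
By Lemma 5, the sum of $\pi^p_u(v)(1+d(u,v)/p)$ over either $u$ or $v$ is $O(L)$. So (2) bounds these terms too, and (7) follows.

Let $q_*\le N^{-3}$ be the smallest scale. Telescoping the averages of $h$ gives
$$h(u)=\sum_v\pi^{q_0}_u(v)h(v)+\sum_{q<q_0}\sum_{v,w}\pi^q_u(v)\pi^{2q}_u(w)\big(h(v)-h(w)\big)+\sum_v\pi^{q_*}_u(v)\big(h(u)-h(v)\big).$$
Apart from the last sum, this has the form (4), so a change of the array can cancel it.

Let $\mathrm{clip}_a$ scale a vector down to norm $a$ if its norm is larger, and leave it unchanged otherwise. We let the array evolve by
$$\dot A(v)=-\mathrm{clip}_{2\delta q_0}\big(h(v)\big),\qquad\dot A^q(v,w)=-\mathrm{clip}_{3\delta q}\big(h(v)-h(w)\big),$$
where
$$\delta=\delta(\theta)=\frac1{90L(L+1)(1-\theta+N^{-3})}.$$
The right-hand sides are continuous in $\theta$ and Lipschitz in $A$, so a solution exists on $[0,1]$. Let $A'$ be its endpoint. Then $\|A'-A\|\le3\int_0^1\delta\le1/(10(L+1))$.

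The total derivative $\dot y(u)$ consists of the clipped-off remainders and the last sum of the telescoping identity. The norms of the remainders satisfy
$$(\|h(v)\|-2\delta q_0)_+\le(\|h(u)\|-\delta q_0)_++(\|h(u)-h(v)\|-\delta q_0)_+,$$
$$(\|h(v)-h(w)\|-3\delta q)_+\le(\|h(u)-h(v)\|-\delta q)_++(\|h(u)-h(w)\|-2\delta q)_+.$$
In the last sum, use $\|h(u)-h(v)\|\le\delta q_*+(\|h(u)-h(v)\|-\delta q_*)_+$. Then (7) gives
$$\sum_u\|\dot y(u)\|\le\tilde O(\ddot R/\delta+N^{-3})+\delta N^{-2}.$$

It remains to integrate. Taylor's formula gives $\int_0^1(1-\theta)\ddot R=B_R(d',d)$. Theorem 3(i) gives $\int_0^1\ddot R=\dot R(1)-\dot R(0)\le n$. The lemma follows. $\square$

### 3.4 From vectors to clusters

**Proof (of Theorem 3(ii)).** Let $q_0$ be the largest scale that is at most $r/(6L)$. Let $A_0(v)$ be $q_0$ times the unit vector of $v$, and let the other entries of $A_0$ be zero.

For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. The pair $(t^-,t)$ is dyadic. Obtain $A_t$ from $A_{t^-}$ by applying Lemma 7 to $d_{t^-}$ and $d_t$, and put $y_t=y_{d_t,A_t}$.

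The pairs $(t^-,t)$ form a tree of depth at most $L+1$. Hence $\|A_t-A_0\|\le1/10$, and
$$\|y_t(u)-q_0\pi^{q_0}_u\|\le q_0/5.\tag{8}$$
The sequence $0,1,\dots,T$ is a preorder of this tree, so it traverses each edge at most twice. Thus
$$\sum_{t,u}\|y_t(u)-y_{t-1}(u)\|\le\tilde O\Big(\frac1N+\sum_tB_R(d_t,d_{t^-})\Big).\tag{9}$$

We partition the vectors $y_t(u)$ by the ball carving of [Bar96], in order of arrival. There are at most $2N^2$ of them. Each is the center of a closed ball, whose radius is an independent exponential variable of rate $b=2\ln(1+2N^2)/q_0$, conditioned to be at most $q_0/2$. Each vector is assigned to the first ball that contains it.

Consider two vectors at distance $s$. If a given ball contains at least one of them with probability $P$, then it contains exactly one with probability at most $bs(P+1/(2N^2))$. Summing over the first ball that meets the pair, they are separated with probability at most $2bs$. The expected number of changes of ball is thus at most $2b=\tilde O(1/r)$ times (9).

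A *cluster* at time $t$ is the set of guests assigned to one ball. Let $u,v$ be in the same cluster. By (8), $\|\pi^{q_0}_u-\pi^{q_0}_v\|\le7/5$, so
$$\frac3{10}\le\sum_w\min\{\pi^{q_0}_u(w),\pi^{q_0}_v(w)\}\le2ne^{-d_t(u,v)/(2q_0)}.$$
Hence $d_t(u,v)\le6Lq_0\le r$. Guests at distance zero have equal vectors, and share a cluster.

Finally, fix an independent uniformly random order of $V$. Let $c_t(u)$ be the first guest in the cluster of $u$. Then $\mathbb E|c_t^{-1}(w)|=1$. When the cluster of a ball changes from $C$ to $C'$, its first guest changes with probability at most $|C\triangle C'|/|C\cup C'|$. So the expected number of changes of center is at most three times the expected number of changes of ball. $\square$

## 4 The embedding algorithm

We now prove Theorem 1. We may assume that $M\ge16$ is an integer. The algorithm restarts after every $M^2$ requests. It suffices to bound the cost of one such phase by $(\log M)^{O(1)}(\mathrm{OPT}+n\Delta)$, where OPT now denotes the offline cost within the phase.

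Put $\Lambda=\lceil\log_2M\rceil+1$ and $\eta=1/(1000\Lambda)$. Let $\Gamma$ be the least power of two that is at least $m/\eta$. Put $\varphi_j=\Gamma^{-j}$ and $N=M^2\Gamma^\Lambda/\eta$, so that $L=O(\Lambda^2)$.

A polylogarithmic parameter $\sigma\ge2$ is chosen in Section 4.4. Until then, no hidden factor depends on it.

### 4.1 Decomposition stage

Let $D=\lfloor\log_\sigma\Delta\rfloor+1\le\Lambda$. By [Bar96], there is a random rooted tree with the following properties.

- Its leaves are the nodes of the network, and all have depth $D$.
- The edge above a vertex $x$ of depth $j$ has length $\ell_x=\ell_j=\sigma^{D-j+1}$. In particular $\ell_1\le\sigma\Delta$.
- It shortens no distance, and stretches each distance by $O(\sigma D\log m)$ in expectation.

Fix such a tree, and call its vertices *regions*.

Let $\mathcal S$ be the set of placements with at most $2k_i$ guests on each node $i$. Let $\mathrm{dist}$ be the cost of moving in the tree. Write $[u\in x]$ for the event that $u$ is placed in region $x$. Then $\mathrm{dist}(f,g)$ is the sum of $\ell_x$ over the pairs $(u,x)$ for which $f$ and $g$ disagree on $[u\in x]$.

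A location request is a task on $\mathcal S$. For a pair request $\{u,v\}$ we use the task that is $0$ if $f(u)=f(v)$, and $\infty$ otherwise. The offline algorithm can satisfy it by moving $u$ to $v$ and back. So the optimum $W$ of these tasks satisfies
$$\mathbb E_{\mathrm{tree}}\,W\le O(\sigma D\log m)\cdot\mathrm{OPT}.\tag{10}$$

We compute $\mu_t$ as in Section 3.1, with regularizers defined in Section 4.2. For every region $x$ of depth $j\ge1$, let
$$d^x_\mu(u,v)=\mu\big([u\in x]\,\triangle\,[v\in x]\big).$$
For every power of two $r\in[\varphi_j,1]$, we run the procedure of Theorem 3 on the metrics $d^x_{\mu_t}$, with radius $\eta r$. Its output is denoted by $c^{x,r}_t$. We omit the time when it is clear.

### 4.2 Labeling stage

A *label* of a region $x$ of depth $j$ is a sequence
$$\lambda=\big((x_1,r_1,w_1),\dots,(x_j,r_j,w_j)\big).$$
Here $x_1,\dots,x_j=x$ is the path from the root, each $r_i\in[\varphi_i,1]$ is a power of two, and each $w_i$ is a guest. Put
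$$r(\lambda)=r_j,\qquad E_\lambda=\bigcap_i[w_i\in x_i],\qquad z(\lambda)=\mu(E_\lambda).$$
The root has the empty label, for which $r=z=1$.

Every label has a *recorded value* $\tilde z(\lambda)$. It equals $z(\lambda)$ at time 0, and is *reset* to $z(\lambda)$ whenever the two differ by more than $3\eta\,r(\lambda)$.

At every time, the label $\lambda(u,x)$ of guest $u$ in region $x$ is defined from the root down. Suppose that $\lambda=\lambda(u,x)$ is defined, and let $y$ be a child of $x$, of depth $j$.

- For each power of two $r\in[\varphi_j,1]$, the *candidate* $\lambda_r$ is $\lambda$ extended by $(y,r,c^{y,r}(u))$.
- We say that $r$ *passes* if $\tilde z(\lambda_r)\le2r$. The value $r=1$ always passes.
- We choose the smallest $r$ that passes. If $r>\varphi_j$, then $\lambda(u,y)=\lambda_r$. Otherwise $u$ has no label in $y$ or below it.

The *weight* $\omega(u,x)$ is $\tilde z(\lambda(u,x))$, or 0 if $u$ has no label in $x$.

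Let $a(u,y)=\mu(E_\lambda\cap[u\in y])$. By the radius of the clustering,
$$|z(\lambda_r)-a(u,y)|\le\eta r,\qquad|\tilde z(\lambda_r)-a(u,y)|\le4\eta r.\tag{11}$$
It follows that if $r$ passes, then every larger value passes. It also follows that the chosen $r$ satisfies
$$a(u,y)\le3r,\qquad\text{and}\qquad a(u,y)\ge(1-2\eta)r\ \text{ if }r>\varphi_j.\tag{12}$$
The lower bound holds because $r/2$ does not pass.

**Lemma 8** *Suppose that $\lambda=\lambda(u,x)$ is defined. Then $r(\lambda)/2\le\omega(u,x)\le2r(\lambda)$. Both $z(\lambda)$ and $\mu(E_\lambda\cap[u\in x])$ lie in $(1\pm8\eta)\,\omega(u,x)$. If $x$ is not a leaf, the weights $\omega(u,y)$ of its children sum to $(1\pm25\eta)\,\omega(u,x)$.*

**Proof.** The first two claims are trivial at the root. Elsewhere, the first follows from (11) and (12). For the second, $\mu(E_\lambda\cap[u\in x])$ is within $\eta r(\lambda)$ of $z(\lambda)$, which is within $3\eta r(\lambda)$ of $\tilde z(\lambda)$.

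For the third, let $x$ have depth $j$. The values $a(u,y)$ of its children sum to $\mu(E_\lambda\cap[u\in x])$. The children in which $u$ has no label contribute at most $3m\varphi_{j+1}\le3\eta\varphi_j\le6\eta\,\omega(u,x)$. For the other children, (11) gives $a(u,y)\in(1\pm8\eta)\,\omega(u,y)$. $\square$

In particular, the weights of the descendants of $x$ at any one depth sum to at most $2\omega(u,x)$.

We now define the regularizers. They must control both the metrics $d^x$ and the probabilities $a(u,y)$ that are currently in use.

Define $\psi$ on $[0,1]$ by $\psi(0)=0$ and $\psi'(a)=1+\ln((a+1/N)/6)$. With $L_1=\ln(6N)$, we have $-L_1\le\psi'\le0$ and $\psi''(a)=1/(a+1/N)$. For a guest $u$ and a label $\lambda$ of a region $x$ of depth $j<D$, put
$$G_{u,\lambda}(\mu)=\ell_{j+1}\max\Big\{\sum_{y\text{ child of }x}\psi\big(\mu(E_\lambda\cap[u\in y])\big),\ -3L_1r(\lambda)\Big\}.$$
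This function is convex, and $|G_{u,\lambda}|\le3L_1\ell_{j+1}r(\lambda)$. If $\mu(E_\lambda)\le3r(\lambda)$, the maximum equals its first argument.

Let $H_0=0$. For $t\ge1$, let
$$H_t=\mathbb E\sum_{u,x}G_{u,\lambda_{t-1}(u,x)}.$$
The sum is over the non-leaf regions in which $u$ has a label at time $t-1$. The expectation is over the random choices of the clustering procedures. Finally, let
$$Q_t(\mu)=\frac14\sum_{x\ne\mathrm{root}}\ell_xR(d^x_\mu)+\kappa H_t(\mu).$$

Because $H_t$ is an expectation, it is determined by $\mu_0,\dots,\mu_{t-1}$. By induction, the sequence $\mu_t$ depends only on the tree and the requests. This is what allows us to apply Theorem 3(ii).

**Lemma 9** *For a suitable $\kappa=\Theta(L^{-2})$, every $Q_t$ is a regularizer.*

**Proof.** Convexity is clear. Transfer mass $\vartheta$ from $f$ to $g$. By Theorem 3(i), the first part of $Q_t$ changes by at most $\vartheta\,\mathrm{dist}(f,g)/4$.

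The change of $H_t$ is at most $\vartheta L_1\,\mathbb E\sum\ell_y$. The sum is over the pairs $(u,y)$ for which $f$ and $g$ disagree on $E_\lambda\cap[u\in y]$, where $\lambda$ is the label of $u$ in the parent of $y$.

The pairs for which they disagree on $[u\in y]$ contribute at most $\mathrm{dist}(f,g)$ to this sum. For every other pair, $f$ places $u$ in $y$, and $f,g$ disagree on some event $[w\in x']$. Here $x'$ is a proper ancestor of $y$, and $w=c^{x',r}_{t-1}(u)$ for some $r$.

Fix $(w,x')$. There are $O(L)$ values of $r$, and for each of them the expected number of such guests $u$ is 1. For each $u$, the regions $y$ lie on a path, and their lengths sum to at most $\ell_{x'}$. Hence $H_t$ changes by $O(L^2)\,\vartheta\,\mathrm{dist}(f,g)$. $\square$

### 4.3 Combining stage

Put $J=\Lambda/\eta^2$ and $J'=(1-50\eta)J$. Give each nonempty label $\lambda$ an independent Poisson process of rate $J$ on $[0,\infty)$. A *ticket* is a pair $(\lambda,i)$, where $i$ is a positive integer. It is *active* if the $i$-th point of this process is at most $\tilde z(\lambda)/\tilde z(\lambda^-)$, where $\lambda^-$ is $\lambda$ without its last entry. We only use this definition for labels held by a guest, for which the denominator is positive.

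For every finite nonempty set of tickets, choose independently a uniformly random *winner*. All these choices stay fixed during the phase.

Guest $u$ starts at the root. In a non-leaf region $x$, it collects the active tickets of its labels in the children of $x$. If there are fewer than $J'$, it is *stuck*. Otherwise it moves to the child named by the winner of the collected set.

A time is *good* if no guest is stuck and every node $i$ is reached by at most $128\Lambda^2k_i$ guests. At a good time, the algorithm uses the resulting placement. At any other time it uses an independent sample from $\mu_t$. The augmentation is thus always $O(\Lambda^2)$.

In the next two lemmas the labels are fixed, and probabilities refer to the tickets and the winners.

**Lemma 10** *Let $u_1,\dots,u_p$ be guests, not necessarily distinct, that have labels in a leaf $i$. Let $\mathcal T$ be the set of nonempty prefixes of these labels. The probability that all these guests reach $i$ is at most*
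$$\prod_{\lambda\in\mathcal T}\frac J{J'}\cdot\frac{\tilde z(\lambda)}{\tilde z(\lambda^-)}.$$

**Proof.** Condition on the Poisson processes, and let $n_\lambda$ be the number of active tickets of $\lambda$. We may assume that $n_\lambda>0$ for all $\lambda\in\mathcal T$.

For each $\lambda\in\mathcal T$, pick one of the guests whose label extends it. Consider the set of tickets that this guest collects in the region of $\lambda^-$. This set must have size at least $J'$, and its winner must belong to $\lambda$.

These sets are distinct for distinct $\lambda$. Indeed, the labels of $\mathcal T$ at one depth all belong to the same region, and a guest has only one label there. The winners are therefore independent, and the conditional probability is at most $\prod_\lambda n_\lambda/J'$.

The variables $n_\lambda$ are independent, with means $J\tilde z(\lambda)/\tilde z(\lambda^-)$. Taking expectations proves the lemma. $\square$

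Since $(J/J')^D\le2$, Lemmas 8 and 10 give
$$\Pr[u\text{ reaches }i]\le2\omega(u,i)\le4\mu([u\in i]).\tag{13}$$

**Lemma 11** *Each time is good with probability at least $1-M^{-2}$.*

**Proof.** By Lemma 8, the number of tickets that a guest would collect in a region is Poisson, with mean at least $(1-25\eta)J$. It is below $J'$ with probability at most $\exp(-(25\eta)^2J/2)\le M^{-300}$. There are at most $M^2$ pairs of a guest and a region.

Let $X$ be the number of guests that reach leaf $i$. We bound $\mathbb EX^p$ by summing the bound of Lemma 10 over $u_1,\dots,u_p$, adding one guest at a time.

When guest $u$ is added, let $\lambda$ be the longest prefix of its label that is already present, possibly the empty one. There are at most $pD$ choices of $\lambda$. The product is multiplied by at most $2\omega(u,i)/\tilde z(\lambda)$. Summing over the guests whose label extends $\lambda$, Lemma 8 gives
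$$\sum_u\omega(u,i)\le2\sum_u\mu(E_\lambda\cap[u\in i])\le4k_i\,z(\lambda)\le8k_i\,\tilde z(\lambda).$$
The middle inequality holds because every placement in $\mathcal S$ puts at most $2k_i$ guests on $i$.

Hence $\mathbb EX^p\le(16pDk_i)^p$. With $p=4\Lambda$, Markov's inequality gives $\Pr[X>128\Lambda^2k_i]\le2^{-p}\le M^{-4}$. A union bound completes the proof. $\square$

### 4.4 Charge vs. cost

The *record* of $(u,x)$ consists of $\lambda(u,x)$ and the recorded values of all its prefixes, including itself. The record is empty if $u$ has no label in $x$.

**Definition (charge).** The pair $(u,x)$ is *touched* at time $t$ if its records at times $t-1$ and $t$ differ. The *charge* of the phase is
$$\Xi=\sum_t\ \sum_{(u,x)\text{ touched at }t}\ell_x\big(\omega_{t-1}(u,x)+\omega_t(u,x)\big).$$

The next two lemmas compare the charge with the online cost and with the offline cost.

**Lemma 12** *The expected cost of moving between consecutive good times is at most $8J\,\mathbb E\,\Xi$.*

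**Proof.** Fix the labels. Suppose that the walks of $u$ at times $t-1$ and $t$ part at region $x$. Then $u$ collects different sets of tickets at $x$. So for some child $y$, the pair $(u,y)$ is touched, and its label has an active ticket at one of the two times. The move costs at most $4\ell_y$.

Condition on the Poisson processes as in Lemma 10. At either time, the probability that $u$ reaches $x$ and that $\lambda(u,y)$ has an active ticket is at most
$$2\omega(u,x)\cdot J\,\frac{\omega(u,y)}{\omega(u,x)}=2J\,\omega(u,y).$$
Summing over the touched pairs proves the lemma. $\square$

**Lemma 13** *For a suitable $\sigma=L^{O(1)}$, both $\mathbb E\,\Xi$ and $\Psi$ are $\tilde O(W+n\ell_1)$.*

**Proof.** A *lifetime* is a maximal interval $[t_0,t_1]$ during which a guest $u$ keeps one label $\lambda$ in a non-leaf region $x$. If $x$ has depth $j$, the *size* of the lifetime is $\ell_{j+1}r(\lambda)$. Let $Y$ be the total size of all lifetimes.

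By Lemma 8, the lifetimes that start at time 0 have total size $O(n\ell_1)$. Every other lifetime starts with a touch, whose charge is at least $\sigma/2$ times its size. Also, every lifetime adds one term $G_{u,\lambda}$ to the regularizers and removes it at most once. Therefore
$$Y\le O(n\ell_1+\Xi/\sigma),\qquad\Psi\le W+O(n\ell_1+\mathbb EY).\tag{14}$$

*Primary touches.* Call a touch of $(u,y)$ *primary* if $(u,x)$ is not touched at the same time, where $x$ is the parent of $y$. Every other touch lies below a primary one. By Lemma 8 and the geometric decrease of the lengths, it suffices to bound the charge of the primary touches.

Consider a primary touch of $(u,y)$ at time $t$. Let $r^+$ be the larger of the values of $r$ chosen at times $t-1$ and $t$. The touch is charged at most $4\ell_yr^+$.

If the two chosen values are equal, put $s=r^+$. Otherwise put $s=r^+/2$, which passes at exactly one of the two times. In both cases, either $c^{y,s}(u)$ changes at time $t$, or the candidate $\lambda_s$ stays the same and is reset at time $t$. Writing $a_t=a_t(u,y)$, we get from (12) that
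$$s/2\le\max\{a_{t-1},a_t\}\le6s.\tag{15}$$

*Changes of center.* We attribute $8\ell_ys$ to each change of $c^{y,s}(u)$. The tree has at most $N$ regions. By Theorem 3 and Lemma 4, the expected total is $\tilde O(\Psi+\ell_1)$.

*Resets.* Fix a lifetime $[t_0,t_1]$ of a label $\lambda$ at $(u,x)$. By Lemma 8, the touches of the children of $x$ at time $t_0+1$ are charged at most a constant times the size of the lifetime.

For the later times, fix a child $y$ and a value $s$. We count the resets of the candidate $\lambda_s$ that occur at times in $[t_0+2,t_1]$ and satisfy (15). Put $\bar a_t=\min\{a_t,8s\}$. Let $\nu$ be the largest number of intervals $[t',t]\subseteq[t_0+1,t_1]$, with disjoint interiors, for which $|\bar a_t-\bar a_{t'}|\ge\eta s$.

Take two consecutive counted resets, at times $t''<t$, between which $c^{y,s}(u)$ does not change. Let $t'\in[t'',t)$ be the time of the last reset of this candidate before $t$. Then $|z_t(\lambda_s)-z_{t'}(\lambda_s)|>3\eta s$, so (11) gives $|a_t-a_{t'}|>\eta s$.

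Since $\tilde z_{t-1}(\lambda_s)=z_{t'}(\lambda_s)$, we also have $a_{t'}\le a_{t-1}+5\eta s$. By (15), both $a_{t'}$ and $a_t$ are at most $8s$. Thus $[t',t]$ is an interval of the kind counted by $\nu$.

The number of counted resets is therefore at most $1+\nu$ plus the number of changes of $c^{y,s}(u)$ in the lifetime. If there is a counted reset and $a_{t_0+1}<s/4$, then $\nu\ge1$ by (15). So, at the price of doubling $\nu$, the term 1 is needed only when $s\le4a_{t_0+1}$. The sum of $s$ over all such pairs $(y,s)$ is at most
$$8\sum_ya_{t_0+1}(u,y)\le24\,r(\lambda).$$
These resets, too, are charged at most a constant times the size of the lifetime.

It remains to bound $\nu$. On $[0,8s]$ we have $\psi''\ge1/(9s)$, and hence
$$B_\psi(a_t,a_{t'})\ge(\bar a_t-\bar a_{t'})^2/(18s).$$
Split each of the $\nu$ intervals into $O(L)$ dyadic pairs and apply Cauchy–Schwarz. This gives
$$s\nu\le O(L/\eta^2)\sum B_\psi(a_t,a_{t'}),$$
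where the sum is over the dyadic pairs inside $[t_0+1,t_1]$.

For such a pair, $G_{u,\lambda}$ is one of the terms whose expectation defines $H_{t'}$. By Lemma 8, both $\mu_{t'}$ and $\mu_t$ give $E_\lambda$ probability at most $3r(\lambda)$. So the divergence of $G_{u,\lambda}$ between them is exactly $\sum_y\ell_yB_\psi(a_t(u,y),a_{t'}(u,y))$. By Lemma 4, the expected sum of $\ell_ys\nu$ over all lifetimes, children and values of $s$ is $\tilde O(\Psi)$.

*Conclusion.* We have shown that $\mathbb E\,\Xi\le\tilde O(\Psi+\ell_1+\mathbb EY)$. By (14),
$$\mathbb E\,\Xi\le\tilde O(W+n\ell_1+\mathbb E\,\Xi/\sigma).$$
The hidden factor does not depend on $\sigma$, and $\Xi$ is bounded. Taking $\sigma$ to be twice this factor bounds $\mathbb E\,\Xi$. Then (14) bounds $\Psi$. $\square$

**Proof (of Theorem 1).** After a pair request $\{u,v\}$, Lemma 4 shows that $u$ and $v$ coincide throughout the support of $\mu_t$. They then have the same centers, labels and walks, so the request costs nothing.

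By (13) and Lemma 4, the location requests cost at most $5\Psi$ in expectation, counting also the times that are not good.

By Lemma 11, a phase has $O(1)$ times that are not good, in expectation. Each of them, and the start of the phase, costs $O(n\Delta)$ in movement. Lemma 12 bounds the remaining movement.

By Lemma 13 and (10), the phase costs $\tilde O(\mathrm{OPT}+n\Delta)$. There are at most $1+T/M^2$ phases, and $n\Delta\le M$. $\square$

## 5 Nearly exact balance

We now prove Theorem 2. All distances are 1, all capacities are $k$, and $n=km$. The case $k=1$ is trivial, so let $k\ge2$. Put $\gamma=1/\lceil30/\varepsilon\rceil$ and
$$K_0=k/(1-2\gamma),\qquad K_1=(1+5\gamma)K_0,\qquad K_2=(1+2\gamma)K_1.$$
Then $(1+5\gamma)K_2\le(1+\varepsilon)k$.

In this section, $\mathcal S$ is the set of placements with loads at most $K_1$, and $\mathrm{dist}$ counts the guests that are placed differently. The notations $O_\varepsilon$ and $\tilde O_\varepsilon$ also hide factors that depend on $\varepsilon$.

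### 5.1 Repacking

Fix $K\in[k,2k]$ and an offset $\xi\in[0,\gamma^2k)$. The *type* of a set of $s$ guests is $\lceil(s+\xi)/(\gamma^2k)\rceil$. The set is *big* if its type exceeds $1/\gamma+1$, and *small* otherwise. Big sets have more than $\gamma k$ guests, and small sets have at most $2\gamma k$.

A *$K$-packing* assigns big sets to nodes so that the types on each node sum to at most $(1+2\gamma)K/(\gamma^2k)$. Every assignment with loads at most $K$ is a $K$-packing, and every $K$-packing has loads at most $(1+2\gamma)K$.

The next lemma is the sensitivity argument of [SSS09].

**Lemma 14** *Suppose that a collection of big sets is $K$-packed, and that after $q$ insertions and deletions it still admits a $K$-packing. Then such a packing can be reached by placing or moving $O_\varepsilon(q)$ sets.*

**Proof.** A *configuration* is a multiset of types that fits on one node. A packing corresponds to a nonnegative integer solution of $Ax=b$, where $x$ counts the nodes of each configuration. The vector $b$ lists the number of sets of each type, and the number of nodes. The size and the entries of $A$ are bounded in terms of $\gamma$.

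Let $x$ be the old solution, and let $Ax'=b'$ describe any new packing. By [Gra75], every integer vector in the kernel of $[A\mid-I]$ is a sum of integer kernel vectors from a fixed finite set, with no cancellation in any coordinate.

Decompose $(x'-x,\,b'-b)$ in this way. At most $\|b'-b\|\le q$ summands have a nonzero second part. Adding only their first parts to $x$ gives a nonnegative solution for $b'$, which changes $O_\varepsilon(q)$ configurations. Leave the surviving sets on all other nodes in place, and fill the remaining slots type by type. $\square$

Suppose that the big sets of a partition of $V$ are $K$-packed, and that its small sets are placed arbitrarily. The *overflow rule* is as follows. While some node has load above $(1+5\gamma)K$, move one of its small sets to a node of load at most $k$.

Moving $s$ guests by this rule decreases $\sum_i(\mathrm{load}_i-(1+2\gamma)K)_+$ by $s$. Any other move of one guest increases this sum by at most 1. So the rule costs no more than all other moves together, plus the initial value of the sum.

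### 5.2 Shortening the request sequence

A *demand* is a set of pairs of guests. A placement *satisfies* it if it puts each pair on a common node.

**Lemma 15** *There is a deterministic online procedure that divides the requests into phases, and issues at most $(n/\gamma)^{O(\log n)}$ demands in each phase, such that:*

*(a) the offline algorithm pays at least $n$ in each complete phase;*

*(b) every placement that satisfies the latest demand serves the current request for free;*

*(c) the demands of a phase can be satisfied in order by placements in $\mathcal S$, with total movement $O_\varepsilon(1)$ times the offline cost of the phase.*

**Proof.** Divide the requests greedily into *blocks*, each of which is served for free by one feasible placement. Any two consecutive blocks cost the offline algorithm at least 1. A phase consists of $2n$ blocks, which gives (a).

We split an interval of requests into *children* as follows. Start with the $n\times n$ identity matrix $G$. On a request $\{u,v\}$ with $\|G_u-G_v\|>\gamma/n$, replace rows $u$ and $v$ by their average, and begin a new child with this request. Other requests leave $G$ unchanged.

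Each averaging decreases $\sum_u\|G_u\|_2^2$ by at least $\gamma^2/(2n^3)$. So there are at most $2n^4/\gamma^2$ children.

Split each block recursively, to depth $\lceil\log_2n\rceil$, with a fresh matrix for every interval. Within a leaf interval, consider the set of its requests so far. Issue this set as a demand at the first request, and whenever its connected components change. This gives (b) and the bound on the number of demands.

To prove (c), let $\mathrm{cost}(I)$ be the offline cost in an interval $I$. Let $f_I$ be the placement in which the offline algorithm serves the first request of $I$. Call $I$ *settled* if its cost is 0, or at least $n$, or at least half the cost of its parent. Costs are integers, so every path from a block to a leaf contains a settled interval. The maximal settled intervals therefore partition the phase.

It suffices to find, for each settled $I$, a placement in $\mathcal S$ that satisfies all requests of $I$ and is within distance $O_\varepsilon(\mathrm{cost}(I))$ of $f_I$. If the cost is 0, take $f_I$. If it is at least $n$, take the placement that serves the whole block.

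Otherwise $I$ has a parent $I'$ with $\mathrm{cost}(I')\le2\,\mathrm{cost}(I)$. Let $G$ be the matrix of $I'$, and put
$$y_u(i)=\sum_{v:\,f_{I'}(v)=i}G(u,v).$$
Since $G$ is doubly stochastic, each $y_u$ is a probability vector, and $\sum_uy_u(i)=k$.

Let $f$ be the current offline placement. The sum $\sum_u(1-y_u(f(u)))$ starts at 0. It grows by at most 1 when a guest moves, or when a pair separated by $f$ is averaged. Other averagings preserve it. So during $I$, when $G$ is constant, all but $\mathrm{cost}(I')/\gamma$ guests have $y_u(f_I(u))\ge1-\gamma$.

Within a connected component of the requests of $I$, each value $y_u(i)$ varies by at most $\gamma$. Say that a component is *aligned* with node $i$ if all its members have $y_u(i)\ge1-2\gamma$. The components aligned with $i$ contain at most $K_0$ guests. All but $\mathrm{cost}(I')/\gamma$ guests belong to a component that is aligned with their node under $f_I$.

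Move the aligned components to their nodes, and place the unaligned small components arbitrarily. There are $O_\varepsilon(\mathrm{cost}(I')/k)$ unaligned big components. All big components together admit a $K_0$-packing, because $I$ lies within a block. Apply Lemma 14, and then the overflow rule. The result lies in $\mathcal S$, and is within distance $O_\varepsilon(\mathrm{cost}(I'))$ of $f_I$. $\square$

### 5.3 Clusters that can be packed

Fix a phase. Regard each demand as a task, equal to 0 if it is satisfied and to $\infty$ otherwise. Let $d_\mu(u,v)=\mu(f(u)\ne f(v))$. Compute $\mu_t$ as in Section 3.1, with $Q(\mu)=R(d_\mu)/2$ at all times. This is a regularizer by Theorem 3(i). By Lemma 15, $\Psi\le O_\varepsilon(\mathrm{OPT})+n$, where OPT is the offline cost of the phase.

Let $C$ be a set of at most $2k$ guests. Its *pieces* under a placement $f$ are the sets $C\cap f^{-1}(i)$ that have at least $\gamma k$ guests. Its *pattern* consists of $|C|$ and the multiset of the sizes of its pieces, each divided by $\gamma^2k$ and rounded down. The number of possible patterns is at most some $P=P(\gamma)$. We call $C$ *intact* under $f$ if some piece misses at most $\gamma^2k$ of its guests.

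Choose $N=O_\varepsilon(1)\cdot(n/\gamma)^{O(\log n)}$ to be at least the bound on the number of demands, and at least $16nP/\gamma^2$. Put
$$\eta=\gamma^2/(16P),\qquad Z=200P^2L.$$
Run the procedure of Theorem 3 on $d_{\mu_t}$ with radius $\eta$, giving maps $c$. Also run it with every radius $r\in[1/N,1]$ that is a power of two, giving maps $c^r$.

The nonempty sets $c^{-1}(w)$ are the *clusters*. For a cluster $C$, the expected number of its members on the node of its center is at least $(1-\eta)|C|$. Hence $|C|\le K_1/(1-\eta)\le2k$.

Give each guest $w$ an independent uniform value $U_w\in(0,1]$. Let $r(w)$ be the largest power of two in $[1/N,\ \gamma^2U_w/(2Z)]$. If there is none, let it be the least power of two that is at least $1/N$. Then
$$\Pr[r(w)=r]\le4Zr/\gamma^2.\tag{16}$$
The *name* of guest $u$ is the pair $(w,c^{r(w)}(u))$, where $w=c(u)$. Guests with the same name form an *atom*.

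**Lemma 16** *At each time, with probability at least $1-1/N$, the atoms can be assigned to the $m$ nodes with loads at most $K_2$.*

**Proof.** Fix $\mu$ and all the maps $c$ and $c^r$. Clusters of at most $2\gamma k$ guests are placed at the end, and we ignore them until then. By Markov's inequality, each other cluster fails to be intact with probability at most $2\eta/\gamma^2$ under $\mu$.

Let $p(C,\tau)$ be the probability under $\mu$ that cluster $C$ has pattern $\tau$. Say that $\tau$ is *available* to $C$ if the center $w$ of $C$ satisfies $r(w)\le\gamma^2p(C,\tau)/2$.

Suppose that $\tau$ is available to $C$. Conditioned on $C$ having pattern $\tau$, the expected number of $u\in C$ that are separated from $c^{r(w)}(u)$ is at most $2k\,r(w)/p(C,\tau)\le\gamma^2k$. Take a placement $g$ that gives $C$ this pattern and attains this bound. Group the atoms of $C$ by the node $g(c^{r(w)}(u))$. For each piece of $C$ under $g$, we get a group that exceeds it in size by at most $\gamma^2k$. All other groups have at most $2\gamma k$ guests.

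Put $p_0=4/(\gamma^2N)$. If $p(C,\tau)\ge p_0$, then $\tau$ is available to $C$ whenever $U_w\le Zp(C,\tau)$. Let $\mathcal R_\tau$ be the set of clusters with $p_0\le p(C,\tau)<1/Z$, and let $\nu_\tau=\sum_{C\in\mathcal R_\tau}p(C,\tau)$.

There is a placement $f\in\mathcal S$ with the following three properties.

1. No cluster $C$ has a pattern $\tau$ with $p(C,\tau)<p_0$.
2. For every $\tau$, at most $4P\nu_\tau$ clusters of $\mathcal R_\tau$ have pattern $\tau$.
3. For every $\tau$, the intact clusters of $\mathcal R_\tau$ contribute at least half of $\nu_\tau$.

Indeed, by Markov's inequality and union bounds, a sample from $\mu$ violates each property with probability at most $1/4$. Fix such an $f$. It does not depend on the values $U_w$.

Call a cluster *needy* if it is not intact under $f$, and belongs to $\mathcal R_\tau$ for its own pattern $\tau$. Every other cluster is intact or has its own pattern available. A *substitute* for $\tau$ is an intact cluster of $\mathcal R_\tau$ to which $\tau$ is available.

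If some needy cluster has pattern $\tau$, then $\nu_\tau\ge1/(4P)$ by property 2. The number of substitutes for $\tau$ is a sum of independent indicators, with mean at least $Z\nu_\tau/2$ by property 3. By Chernoff's bound, it is at least $Z\nu_\tau/4\ge4P^2\nu_\tau$, except with probability $\exp(-Z/(64P))$. With probability at least $1-1/N$, this holds for all such $\tau$.

Handle the patterns in increasing order of $\nu_\tau$. The patterns up to and including $\tau$ have at most $4P^2\nu_\tau$ needy clusters. So every needy cluster can be given its own substitute.

We now assign the atoms.

- A needy cluster goes whole to the node of the largest piece of its substitute. The two clusters have the same rounded size.
- The groups of the substitute go to the nodes of the corresponding pieces of the needy cluster.
- Every other intact cluster goes whole to the node of its largest piece.
- Every remaining cluster sends its groups to the nodes of its own pieces.

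Each piece under $f$ has at least $\gamma k$ guests. It is replaced by at most one set, which is larger by at most $2\gamma^2k$. The loads are therefore at most $(1+2\gamma)K_1=K_2$.

The sets that remain have at most $2\gamma k$ guests each. Place them one at a time on a node of load at most $k$. $\square$

**Proof (of Theorem 2).** We keep each atom on one node. By Lemma 4, the pairs of the latest demand are at distance zero, so each of them lies within an atom. By Lemma 15(b), all requests are served for free.

The name of $u$ changes only if $c(u)$ changes, or if $c^r(u)$ changes for $r=r(c(u))$. The values $U_w$ are independent of the maps. By (16), Theorem 3 and Lemma 4, the expected number of changes of name in the phase is
$$\tilde O\Big(\frac\Psi\eta+\sum_r\frac{Zr}{\gamma^2}\cdot\frac\Psi r\Big)=\tilde O_\varepsilon(\Psi).$$

A guest that changes its name joins its new atom. A new small atom is placed arbitrarily. We maintain a $K_2$-packing of the big atoms by Lemma 14, treating a change of type as a deletion and an insertion. We then apply the overflow rule. The loads remain at most $(1+5\gamma)K_2\le(1+\varepsilon)k$.

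Choose the offset $\xi$ uniformly at random. When the size of an atom changes by $j$, its type changes with probability at most $j/(\gamma^2k)$. Each change of type moves $O_\varepsilon(k)$ guests. So the expected movement is $O_\varepsilon(1)$ per change of name.

At a time when the conclusion of Lemma 16 fails, we use any placement in the support of $\mu_t$. We pack from scratch at the next time when the conclusion holds. This costs $O(n)$ per phase in expectation, as does the start of the phase.

A phase thus costs $\tilde O_\varepsilon(\mathrm{OPT}+n)$. By Lemma 15(a), the term $n$ is absorbed in every phase but the last. Since $L=O_\varepsilon(\log^2n)$, the theorem follows. $\square$

## References

[ABL+20] C. Avin, M. Bienkowski, A. Loukas, M. Pacut, and S. Schmid. Dynamic balanced graph partitioning. *SIAM J. Discrete Math.*, 34(3), 2020.

[AHKM11] M. Andrews, M. Hajiaghayi, H. Karloff, and A. Moitra. Capacitated metric labeling. In *SODA*, 2011.

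[AvDS19] C. Avin, I. van Duijn, and S. Schmid. Self-adjusting linear networks. arXiv:1905.02472, 2019.

[Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.

[BBET26] M. Basiak, M. Bienkowski, G. Even, and A. Tatarczuk. Online bisection with ring demands. arXiv:2602.10337, 2026.

[BCG09] M. Bateni, M. Charikar, and V. Guruswami. MaxMin allocation via degree lower-bounded arborescences. In *STOC*, 2009.

[BCLL19] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. In *SODA*, 2019.

[BLNZ11] N. Bansal, K.-W. Lee, V. Nagarajan, and M. Zafer. Minimum congestion mapping in a cloud. In *PODC*, 2011.

[BLS92] A. Borodin, N. Linial, and M. E. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 39(4), 1992.

[BS] M. Bienkowski and S. Schmid. An improved subquadratic bound for online bisection. arXiv:2305.01420. Preliminary version in *STACS*, 2024.

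[DMPS26] J. Dallot, D. Melnyk, M. Pacut, and S. Schmid. Online graph embedding in star graphs. arXiv:2605.17051, 2026.

[DPB+24] J. Dallot, M. Pacut, M. Bienkowski, D. Melnyk, and S. Schmid. Learning minimum linear arrangement of cliques and lines. arXiv:2405.15963, 2024.

[FF15] A. E. Feldmann and L. Foschini. Balanced partitions of trees and applications. *Algorithmica*, 71(2), 2015.

[FK00] U. Feige and R. Krauthgamer. A polylogarithmic approximation of the minimum bisection. In *FOCS*, 2000.

[Gra75] J. E. Graver. On the foundations of linear and integer linear programming I. *Math. Programming*, 9, 1975.

[HNRS21] M. Henzinger, S. Neumann, H. Räcke, and S. Schmid. Tight bounds for online graph partitioning. In *SODA*, 2021.

[HRG22] B. Haeupler, H. Räcke, and M. Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. In *STOC*, 2022.

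[OPS+18] N. Olver, K. Pruhs, K. Schewior, R. Sitters, and L. Stougie. The itinerant list update problem. In *WAOA*, 2018.

[Räc08] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[RSZ23] H. Räcke, S. Schmid, and R. Zabrodin. Polylog-competitive algorithms for dynamic balanced graph partitioning for ring demands. arXiv:2304.10350, 2023.

[RW22] R. Rajaraman and O. Wasim. Improved bounds for online balanced graph re-partitioning. In *ESA*, 2022.

[Sel20] M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.

[SSS09] P. Sanders, N. Sivadasan, and M. Skutella. Online scheduling with bounded migration. *Math. Oper. Res.*, 34(2), 2009.

[ZGY+22] G. Zuzic, G. Goranci, M. Ye, B. Haeupler, and X. Sun. Universally-optimal distributed shortest paths and transshipment via graph-based $\ell_1$-oblivious routing. In *SODA*, 2022.
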